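# Pairwise Scores and Decomposition Lower Bounds for Causal Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acyclic directed mixed graphs (ADMGs) describe causal relationships among observed variables when some common causes are hidden. Exact methods that maximize the BIC score over ancestral, arid or bow-free ADMGs attach a local score to every c-component. With $d$ nodes, at most $k$ parents per node and at most $p$ nodes per district, there are roughly $d^{p(k+1)}$ c-components. We ask whether a different consistent score could avoid this cost, and show that the answer depends on the graph class. For Gaussian ancestral graphs, we give a consistent closed-form score that is a sum over pairs of nodes. An integer program of size $O(d^{2k+2})$ maximizes it with no limit on districts. For arid and bow-free graphs, every consistent score needs $d^{\Omega(pk)}$ local scores, however they are indexed. It needs $2^{\Omega(d)}$ when $k=3$ and districts are unrestricted. These bounds are unconditional and hold even when the data come from a generic sparse DAG. We also show that, when $k\ge\max\{p,3\}$, the least number of nodes that the terms of such a score must couple is exactly $p$.

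## 1 INTRODUCTION

Exact learning of directed acyclic graphs (DAGs) relies on scores that split into one term per node. Solvers such as GOBNILP (Bartlett and Cussens, 2017) compute a local score for each node and parent set, and then combine the parent sets by integer programming (IP). In the presence of latent confounders, the Gaussian likelihood splits only over *c-components* (Nowzohour et al., 2017). A c-component consists of a district, which is a connected component of the bidirected edges, and all edges pointing into it.

Chen et al. (2021) and Rantanen et al. (2021) used this decomposition to learn ancestral graphs exactly. Dash et al. (2025) extended the IP approach to arid and bow-free graphs, which can express Verma constraints (Verma and Pearl, 1990). They identify the enumeration of c-components as the main obstacle to scaling, and their exact experiments use districts of at most two nodes. They also point out that their method accepts any consistent, decomposable score. This raises a question: *is the c-component decomposition a feature of the likelihood, or is it forced on every consistent score?*

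Alternatives to BIC have been developed for the conditional independence models of ADMGs. Andrews et al. (2022), Hu and Evans (2024) and Lagrange and Isambert (2024) use sums of entropy terms. The polynomial bound of Hu and Evans assumes, among other things, bounded degree and head size. Kook and Mogensen (2026) optimize a score with one term per conditional independence test. To our knowledge, none of these gives a consistent score with polynomially many local terms from a bound on parent sets alone. We also know of no earlier lower bound for all consistent scores.

**Main Contributions** We measure a decomposition by its *size*, the number of local scores, and its *order*, the number of nodes that one term may couple. We determine the least size up to a constant factor in the exponent, and the least order exactly; see Table 1. The dividing line runs between ancestral and arid graphs. For bow-free graphs, we also give a lower bound that applies when a score need only prefer the true graph to graphs that do not fit.

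Table 1: Least Size and Order of a Consistent Score

| | DAG | Ancestral | Arid or Bow-Free |
|---|---|---|---|
| Size, fixed $p$ and fixed $k\ge7$ | $d^{\Theta(k)}$ | $d^{\Theta(k)}$ | $d^{\Theta(pk)}$ |
| Size, $k=3$, any districts | $O(d^4)$ | $O(d^8)$ | $2^{\Omega(d)}$ |
| Order, $k\ge p\ge4$, $d>2p$ | 1 | 2 | $p$ |

## 2 LEARNING PROBLEM

### 2.1 Preliminaries

An ADMG has directed edges ($\to$) and bidirected edges ($\leftrightarrow$), and no directed cycle. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sp}(v)$ for its spouses, the nodes joined to it by bidirected edges. An ADMG is

- *bow-free* if no node is both a parent and a spouse of another;
- *arid* (Shpitser et al., 2018) if no set of two or more nodes induces a subgraph that is connected by bidirected edges and in which all nodes have directed paths to a common root;
- *ancestral* if no node is an ancestor of one of its spouses.

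Let $\mathrm{Anc}(d,p,k)\subseteq\mathrm{Arid}(d,p,k)\subseteq\mathrm{BF}(d,p,k)$ be the ancestral, arid and bow-free graphs on $d$ nodes with at most $p$ nodes per district and at most $k$ parents per node. Taking $p=1$ gives DAGs, and $p=d$ leaves districts unrestricted. We assume $k\ge1$.

### 2.2 Graphical Models

We identify nodes with the coordinates of $X\sim N(0,\Sigma)$, where $\Sigma$ is positive definite. The model $M(G)$ consists of the matrices
$$\Sigma=(I-B)^{-1}\Omega(I-B)^{-T}.$$
Here $B_{vu}=0$ unless $u\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ for distinct non-spouses $u,v$. Equivalently, $\Sigma\in M(G)$ if one can choose *errors*
$$\epsilon_v=X_v-\sum_{u\in\mathrm{pa}(v)}B_{vu}X_u$$
that are uncorrelated for distinct non-spouses. We use the following result.

**Theorem 2.1** (Drton et al., 2011). *The map $(B,\Omega)\mapsto\Sigma$ of an ADMG is injective if and only if the graph is arid.*

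We say that $G$ *fits* $\Sigma$ if $\Sigma$ lies in the closure of $M(G)$. The closure matters only for non-arid graphs.

**Proposition 2.2.** *An arid graph $G$ fits $\Sigma$ if and only if $\Sigma\in M(G)$.*

The appendix contains the proofs.

### 2.3 Graph Scores

A score $s(G,\mathbf X)$ is a real function of a graph and a sample $\mathbf X$ of $n$ independent observations. Following Chickering (2002), it is *consistent* on a class if, for every $\Sigma$ and all $G,G'$ in the class, $\Pr[s(G,\mathbf X)>s(G',\mathbf X)]\to1$ as $n\to\infty$ whenever

- **(C1)** $G$ fits $\Sigma$ and $G'$ does not, or
- **(C2)** both fit $\Sigma$ and $G$ has fewer edges.

This says exactly that, on every candidate list containing a fitting graph, the winner is eventually a sparsest fitting graph of that list.

A score has **size** at most $N$ if, for each $n$, it can be written as
$$s(G,\mathbf X)=\sum_{i=1}^N c_i(\mathbf X)\,\phi_i(G)\tag{1}$$
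with arbitrary real functions $c_i$ and $\phi_i$. In an IP formulation, the $c_i$ are the local scores and the $\phi_i$ are the variables. They may indicate parent sets, c-components, separation statements, or any other property of the graph.

A score has **order** at most $r$ if it is a sum of terms, each depending on $G$ only through $\mathrm{pa}(v)$ and $\mathrm{sp}(v)$ for $v$ in a fixed set of at most $r$ nodes. The terms may depend on the data in any way.

The Bayesian information criterion (BIC) gives the baseline.

**Proposition 2.3.** *BIC is consistent on $\mathrm{BF}(d,p,k)$ and has order at most $p$. For fixed $p$ and $k$, it has size $O(d^{p(k+1)})$.*

## 3 IP METHOD FOR ANCESTRAL GRAPHS

### 3.1 A Pairwise Score

In an ancestral graph, the error of a node is its least-squares residual on its parents (Richardson and Spirtes, 2002). Each constraint on the errors therefore involves only two parent sets.

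Let $\hat\rho(u,W;v,W')$ be the sample correlation between the residual of $u$ regressed on $W$ and the residual of $v$ regressed on $W'$. For a graph with $|E|$ edges, define
$$\mathrm{PS}(G)=-n\sum_{u<v,\ u\notin\mathrm{sp}(v)}\hat\rho\big(u,\mathrm{pa}(u);v,\mathrm{pa}(v)\big)^2-|E|\ln n.\tag{2}$$

**Theorem 3.1.** *PS is consistent on $\mathrm{Anc}(d,d,k)$. It has order at most 2 and size $O(d^{2k+2})$.*

Computing PS needs no iterative fitting, so local optima of the likelihood play no role.

### 3.2 IP Formulation

Let the binary variable $x_{v,W}$ indicate $\mathrm{pa}(v)=W$, where $v\notin W$ and $|W|\le k$. Let $y_{uv}=y_{vu}$ indicate $u\leftrightarrow v$. Binary variables $o_{uv}$ describe a partial order containing the ancestor relation. With continuous variables $z_{u,W,v,W'}\ge0$ for $u<v$, we define the program PIP:

$$
\begin{aligned}
\max\ &-n\sum\hat\rho(u,W;v,W')^2z_{u,W,v,W'}-\ln n\Big(\sum_{v,W}|W|x_{v,W}+\sum_{u<v}y_{uv}\Big)\\
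\text{s.t. }&\textstyle\sum_Wx_{v,W}=1,\\
&z_{u,W,v,W'}\ge x_{u,W}+x_{v,W'}-y_{uv}-1,\\
&\textstyle o_{uv}\ge\sum_{W\ni u}x_{v,W},\\
&o_{uw}\ge o_{uv}+o_{vw}-1,\\
&o_{uv}+o_{vu}+y_{uv}\le1.
\end{aligned}
$$

The constraints range over distinct nodes and all admissible parent sets.

**Theorem 3.2.** *PIP has $O(d^{2k+2})$ variables and constraints, and its optimal solutions give the maximizers of PS over $\mathrm{Anc}(d,d,k)$.*

Thus, up to a constant factor, the number of variables that the c-component formulation spends on two-node districts suffices for districts of every size.

### 3.3 Limits of Pairwise Scores

A score is *score-equivalent* if graphs with the same model always receive the same score. PS gives up this property. The next result shows that it has to, and that pairs cannot be replaced by single nodes.

**Theorem 3.3.** *Let $s$ be consistent on $\mathrm{Anc}(d,p,k)$.*

*(a) If $d\ge p\ge4$, then $s$ has order at least 2.*

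*(b) If $d>p\ge3$, $k\ge p-1$ and $s$ is score-equivalent, then $s$ has order at least $\lceil p/2\rceil$.*

## 4 LOWER BOUNDS FOR ARID AND BOW-FREE GRAPHS

### 4.1 Number of Local Scores

Our main result applies to every representation of the form (1).

**Theorem 4.1.** *Let $m\ge1$, $q\ge0$ and $w\ge2$ be integers, put $L=m(q+1)$, and let $d\ge3L(w+1)+2$. If $p\ge9m$ and $k\ge9q+3$, then every score satisfying (C1) on $\mathrm{Arid}(d,p,k)$ has size at least*
$$w^{L/2}-1.$$
*The same bound holds for $p=1$ if $k\ge6L+1$. Both statements remain true if (C1) is required only for almost all parameters of ground-truth DAGs with at most two parents per node.*

The proof rests on the following observation. When a covariance matrix is banded, an arid graph with three parents per node can express an independence whose conditioning set has size proportional to the district. We arrange for this independence to hold exactly when the sum of $L$ bits is even. The ground truth supplies $Lw$ bits, and the candidate graph selects which $L$ are added. A score of size $N$ then represents the resulting sign matrix in dimension $N+1$, and a theorem of Forster (2002) bounds that dimension from below.

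Encoding parity by connectivity is a standard device in circuit complexity (see Chandra et al., 1984). The selection of bits follows the pattern matrices of Sherstov (2011).

**Corollary 4.2.** *Fix $p\ge1$ and $k\ge7$. For large $d$, the least size of a consistent score is $d^{\Theta(k)}$ on $\mathrm{Anc}(d,p,k)$, and $d^{\Theta(pk)}$ on $\mathrm{Arid}(d,p,k)$ and $\mathrm{BF}(d,p,k)$. The constants in the exponents are absolute. On $\mathrm{Arid}(d,d,3)$ and $\mathrm{BF}(d,d,3)$, the least size is at least $2^{\lfloor(d-2)/15\rfloor}-1$.*

### 4.2 Exact Order

For the order, we obtain a bound that is sharp at every district size.

**Theorem 4.3.** *If $d\ge2p+1$ and $k\ge\max\{p,3\}$, then the least order of a consistent score on $\mathrm{Arid}(d,p,k)$, and on $\mathrm{BF}(d,p,k)$, is exactly $p$.*

The proof uses a Verma constraint: the vanishing of a coefficient in the g-formula of Robins (1986). For $p=2$, the graphs involved have five nodes and satisfy the size limits used in the experiments of Dash et al. (2025).

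### 4.3 Scores That Need Only Favor the True Graph

Condition (C1) also ranks graphs that are far from optimal. If only the global maximizer had to be correct, size and order would say little. One could solve the learning problem first and then reward each node for agreeing with the answer.

The natural way to exclude this is to limit the data that a term reads. A score has **width** at most $r$ if it is a sum of terms that each read a fixed set of at most $r$ columns of $\mathbf X$. The terms may depend on the graph in any way. PS has width at most $2k+2$.

Call a score *weakly consistent* on a class if each graph $G$ in the class, when it generates the data, outscores every non-fitting graph with probability tending to one. We require this only for parameters of $G$ outside a closed nowhere dense set, such as the zero set of a nonzero polynomial.

**Theorem 4.4.** *If $d=3m+4$ with $m\ge1$, then every weakly consistent score on $\mathrm{BF}(d,d,1)$ has width at least $m$.*

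With one parent per node, four columns per term therefore suffice for ancestral graphs, whereas bow-free graphs need about a third of all columns.

### 4.4 Scalability

Corollary 4.2 shows that a change of score can shrink the full c-component list for arid or bow-free graphs by at most a constant factor in the exponent. The bound concerns the list before the data are seen. Pruning and column generation may still touch few of its entries on a given dataset. The bound also does not restrict methods that keep $B$ and $\Omega$ as decision variables, such as those of Bhattacharya et al. (2021) and Asiaee et al. (2026).

## 5 CONCLUSION

We determined how finely a consistent score can decompose on three classes of Gaussian ADMGs. For ancestral graphs, the dependence on district size can be removed by changing the score. For arid and bow-free graphs, it is forced by consistency.

Our results are theoretical. We have not measured the running time of PIP or compared PS with BIC on finite samples. The best constant in the exponent of Corollary 4.2 remains open, as does the least size for arid graphs with one or two parents per node.

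## A PROOFS

When a construction uses fewer than $d$ nodes, the remaining nodes are isolated and independent. For a binary vector $z$, let $|z|$ be the sum of its entries. We use two elementary facts. The first underlies the parity bound of Minsky and Papert (1969).

**(F1)** If $f:\{0,1\}^m\to\mathbb R$ is a sum of functions that each depend on fewer than $m$ coordinates, then $\sum_z(-1)^{|z|}f(z)=0$. Indeed, each summand cancels along a coordinate that it ignores.

**(F2)** If a positive definite tridiagonal matrix has no zero next to its diagonal, then the off-diagonal corner entry of its inverse is nonzero. The relevant cofactor is, up to sign, the product of the superdiagonal entries.

### A.1 Results of Section 2

*Proof of Proposition 2.2.* Let $\Sigma_j\in M(G)$ converge to $\Sigma$, with coefficient matrices $B_j$. If the $B_j$ are bounded, a subsequential limit shows that $\Sigma\in M(G)$.

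Otherwise, let $v$ be the first node in a topological order whose row is unbounded. Pass to a subsequence on which the earlier rows converge, the norm of row $v$ diverges, and the direction of row $v$ converges to $\beta\ne0$. The limiting earlier rows define valid errors $\epsilon_u$ for the predecessors of $v$ under $\Sigma$. Divide the equations $\mathrm{cov}(\epsilon_v,\epsilon_u)=0$ by the norm of row $v$ and take limits. This gives $\mathrm{cov}(\beta^TX,\epsilon_u)=0$ for every predecessor $u\notin\mathrm{sp}(v)$.

Now replace $X_v$ by a variable independent of its predecessors. Both $0$ and $\beta$ are then valid rows for $v$ in the subgraph induced by $v$ and its predecessors. That subgraph is arid, which contradicts Theorem 2.1. □

*Proof of Proposition 2.3.* Let $\hat\Sigma$ be the sample covariance matrix. Up to a term independent of $G$, BIC equals $-n\delta(G)-|E|\ln n$, where
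$$\delta(G)=\inf_{\Sigma'\in M(G)}\big[\mathrm{tr}(\hat\Sigma\Sigma'^{-1})-\ln\det(\hat\Sigma\Sigma'^{-1})-d\big].$$
If $G$ fits, letting $\Sigma'\to\Sigma$ gives $n\delta(G)=O_P(1)$. The bracket is the sum of $\theta-\ln\theta-1$ over the eigenvalues $\theta$ of $\hat\Sigma\Sigma'^{-1}$, so it is small only when $\Sigma'$ is close to $\hat\Sigma$. If $G$ does not fit, $\delta(G)$ therefore exceeds a positive constant with probability tending to one. This gives (C1) and (C2).

BIC is a sum over c-components (Nowzohour et al., 2017), of which there are $O(d^{p(k+1)})$. The parent and spouse sets of the nodes in a set $D$ determine whether $D$ is a district and, if so, its c-component. The bounds on size and order follow. □

### A.2 Results of Section 3

*Proof of Theorem 3.1.* Suppose an ancestral graph $G$ fits $\Sigma$. Each parent of $v$ is a linear combination of errors of proper ancestors of $v$, and none of these is a spouse of $v$. Hence $\epsilon_v$ is uncorrelated with the parents of $v$, so it is the population least-squares residual. All population correlations corresponding to (2) thus vanish. Conversely, if they vanish, the residuals are valid errors and $G$ fits.

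Each $\hat\rho$ is a smooth function of $\hat\Sigma$. The first term of (2) is therefore $O_P(1)$ if $G$ fits. Otherwise it is below $-cn$, for some $c>0$, with probability tending to one. This proves consistency.

Each summand involves two nodes, and $|E|=\sum_v(|\mathrm{pa}(v)|+|\mathrm{sp}(v)|/2)$. For the size, take as features $|E|$ and the indicators of the events $\{\mathrm{pa}(u)=W,\ \mathrm{pa}(v)=W',\ u\notin\mathrm{sp}(v)\}$. □

*Proof of Theorem 3.2.* The counts are immediate. In a feasible solution, the third and fourth constraints force $o_{uv}=1$ whenever there is a directed path from $u$ to $v\ne u$. The last constraint then excludes directed cycles, and bidirected edges between a node and its ancestor. Conversely, an ancestral graph is feasible with $o$ equal to its proper ancestor relation.

For fixed $x$ and $y$, the least feasible $z_{u,W,v,W'}$ is the indicator used in the previous proof. Its objective coefficient is nonpositive, so the best objective value for this graph is its PS score. □

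*Proof of Theorem 3.3.* (a) Take nodes $u,v,a,b$ with edges $u\leftrightarrow b$, $v\leftrightarrow a$ and $a\leftrightarrow b$. To form $G_z$, add $a\to u$ if $z_1=1$ and $a\leftrightarrow u$ otherwise. Likewise, add $b\to v$ if $z_2=1$ and $b\leftrightarrow v$ otherwise. All four graphs are ancestral.

Let $\Sigma$ have unit diagonal and
$$\sigma_{uv}=0,\qquad\sigma_{ua}=\sigma_{vb}=\sigma_{ab}=\tfrac14,\qquad\sigma_{va}=\sigma_{ub}=\tfrac1{32}.$$
It is positive definite by diagonal dominance. By the proof of Theorem 3.1, $G_z$ fits if and only if
$$\mathrm{cov}(u-z_1a/4,\ v-z_2b/4)=(2z_1z_2-z_1-z_2)/128$$
vanishes, that is, if and only if $|z|$ is even. By (C1), there is a sample on which $\sum_z(-1)^{|z|}s(G_z)>0$. The parents and spouses of each node depend on one bit, so (F1) excludes order 1.

(b) We use a discriminating path (Ali et al., 2009). Take
$$a_0\to a_1\leftrightarrow a_2\leftrightarrow\cdots\leftrightarrow a_{p-2}\leftrightarrow b,$$
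and a node $y$ with parents $Q=\{a_1,\dots,a_{p-2}\}$. Choose $t=\lfloor(p-1)/2\rfloor$ node-disjoint edges on the path from $a_0$ to $a_{p-2}$, and keep the $i$th only if $z_i=1$. Adding $b\leftrightarrow y$ gives $G_z$, and adding $b\to y$ gives $G_z'$. These graphs belong to the class.

The two graphs impose the same model on the nodes other than $y$. Beyond this, $G_z$ requires that $a_0$ have coefficient zero in the regression of $y$ on $Q\cup\{a_0\}$. The graph $G'_z$ requires the same in the regression on $Q\cup\{a_0,b\}$.

If an edge is deleted, the nodes other than $y$ split into two independent groups, one containing $a_0$ and the other $b$. The two coefficients then agree, so $M(G_z)=M(G_z')$.

If no edge is deleted, take $\Sigma$ as in (F2), in the order $a_0,\dots,a_{p-2},b,y$. Then $G_z$ fits and $G_z'$ does not. By score equivalence and (C1), there is a sample on which
$$\sum_z(-1)^{|z|}\big(s(G_z)-s(G'_z)\big)\ne0.$$
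Count the choice between $G_z$ and $G'_z$ as one more bit. The parents and spouses of each node depend on at most one of the $t+1$ bits. By (F1), the order is at least $t+1=\lceil p/2\rceil$. □

### A.3 Theorem 4.1 and Corollary 4.2

**Theorem A.1** (Forster, 2002). *Let $Z$ be an $R\times C$ matrix with entries $\pm1$. If vectors in $\mathbb R^N$ satisfy $Z_{ij}\langle u_i,v_j\rangle>0$ for all $i,j$, then $N\ge\sqrt{RC}/\|Z\|$, where $\|Z\|$ is the spectral norm.*

*Proof of Theorem 4.1.* We proceed in five steps.

**Step 1: ground truths.** There are two kinds of nodes.

- The *hubs* are $h_{\ell,c}$ for $0\le\ell\le L$ and $c\in\{0,1,2\}$, where $h_{0,0}$ and $h_{0,2}$ are the same node. The hubs with first index $\ell$ form *column* $\ell$.
- The *links* are $e_{\ell,j,c}$ for $1\le\ell\le L$, $1\le j\le w$ and $c\in\{0,1,2\}$.

This gives $3L(w+1)+2$ nodes. Put $t=h_{L,1}$ and $t'=h_{L,2}$.

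For $A\in\{0,1\}^{L\times w}$, define a DAG $T_A$ in which the hubs have no parents. The link $e_{\ell,j,c}$ has parents $h_{\ell-1,c}$ and $h_{\ell,c'}$, where $c'=c\oplus A_{\ell j}$ for $c\in\{0,1\}$, and $c'=2$ for $c=2$. Let $\Sigma_A$ be generated by $T_A$ with any nonzero edge coefficients and any positive noise variances.

For $J\in\{1,\dots,w\}^L$, call the links in $F_\ell=\{e_{\ell,J_\ell,c}:c=0,1,2\}$ *chosen*. Put
$$F=\bigcup_\ell F_\ell,\qquad\pi(A,J)=\sum_\ell A_{\ell,J_\ell}\bmod2.$$
We claim that under $\Sigma_A$,
$$\mathrm{cov}(t,t'\mid F)=0\iff\pi(A,J)=0.\tag{3}$$

Given $F$, the precision matrix of the hubs is a diagonal matrix plus one rank-one term for each chosen link, supported on the two parents of that link. Its nonzero off-diagonal entries therefore form two disjoint paths. One runs from $t'$ through the hubs $h_{\ell,2}$ to $h_{0,2}=h_{0,0}$, and continues to $h_{L,\pi(A,J)}$. The other runs from $h_{0,1}$ to $h_{L,1-\pi(A,J)}$. If the parity is 0, then $t$ and $t'$ lie on different paths. If it is 1, they are the ends of one path, and (F2) applies. This proves (3).

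**Step 2: candidate graphs.** For $1\le i\le m$, define:

- $U_i=F_{i(q+1)}$;
- $S_i$, the union of the $F_\ell$ with $(i-1)(q+1)<\ell<i(q+1)$;
- $K_i$, the union of the columns $\ell$ with $(i-1)(q+1)\le\ell<i(q+1)$.

Let $U_{m+1}=\{t\}$, and let $K_{m+1}$ be column $L$. Sets with other indices are empty. A hub is *outer* if it lies in column $i(q+1)-1$ or $i(q+1)$ for some $1\le i\le m$, and *inner* otherwise. In $T_A$, the parents of $S_i$ lie in $K_i$. For $i\le m$, the parents of $U_i$ are outer hubs in $K_i\cup K_{i+1}$.

Fix an ordering within each $S_i$ and $K_i$. The graph $H_J$, which does not depend on $A$, has the following parent sets.

| Type | Node | Parents in $H_J$ |
|---|---|---|
| 1 | unchosen link | the at most three hubs that are its parents in some $T_A$ |
| 2 | link in $S_i$ | earlier links of $S_i$ |
| 3 | inner hub in $K_i$ | $S_i$, outer hubs of $K_i$, earlier inner hubs of $K_i$ |
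| 4 | outer hub in $K_i$, other than $t$ | $S_i$ |
| 5 | node in $U_i$, $1\le i\le m+1$ | $U_{i-1}\cup S_{i-1}\cup S_i\cup S_{i+1}$ |

Let $D$ be the set of nodes of types 4 and 5. Let $D_0$ consist of $t'$ and the $U_i$ with $i\equiv m\pmod2$. Let $D_1$ be the union of the other $U_i$, so that $t\in D_1$. Join every pair in $D$ by a bidirected edge, except pairs with one node in $D_0$ and the other in $D_1$. Let $H_J^+$ be $H_J$ with the edge $t\leftrightarrow t'$ added.

Listing the types in the order 2, 4, 5, 3, 1 shows that both graphs are acyclic. Each node has at most $9q+3$ parents, and $|D|\le3m+6m=9m$.

Both graphs are also arid. A set violating aridity would lie in $D$, and each of its nodes would meet a directed edge inside the set. The only directed edges inside $D$ go from $U_{i-1}$ to $U_i$. The set would therefore lie in $\bigcup_iU_i$ and meet both $D_0$ and $D_1$. No such set is connected by its bidirected edges. Hence $H_J\in\mathrm{Arid}(d,p,k)$.

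**Step 3: errors for $H_J^+$ under $\Sigma_A$.** The sets $K_i\cup S_i$ are mutually independent. They are also independent of the noises of all links outside $S=\bigcup_iS_i$.

Write $\tilde v$ for the residual of $v$ regressed on $S$. For a hub in $K_i$, this regression uses only $S_i$. For a node in $U_i$, it uses only $S_i\cup S_{i+1}$. Moreover, the matrices $\Gamma_{ij}=\mathrm{cov}(\tilde U_i,\tilde U_j)$ vanish when $|i-j|\ge2$.

Set $\Lambda_1=0$ and $\Delta_1=\Gamma_{11}$. For $2\le i\le m+1$, set
$$\Lambda_i=\Gamma_{i,i-1}\Delta_{i-1}^{-1},\qquad\Delta_i=\Gamma_{ii}-\Gamma_{i,i-1}\Lambda_i^T.$$
This is block Cholesky elimination for a block tridiagonal matrix. Thus $\Delta_i=\mathrm{cov}(\tilde U_i\mid\tilde U_1,\dots,\tilde U_{i-1})$, which is positive definite.

Choose the errors as follows.

- For type 1, use the noise of the link in $T_A$.
- For types 2 and 3, use the least-squares residual on the parents in $H_J$.
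- For a hub $h$ of type 4, use $\tilde h$.
- For type 5, use $\epsilon_{U_i}=\tilde U_i-\Lambda_i\tilde U_{i-1}$.

Each error is its node minus a linear combination of its parents in $H_J$.

We first check that each error outside $D$ is uncorrelated with all other errors. This is clear for type 1. Errors of type 2 are mutually uncorrelated and lie in the span of $S$, to which the errors of types 3, 4 and 5 are orthogonal. Errors of type 3 are mutually uncorrelated. They are also orthogonal to $S$, to all outer hubs, and to the noises of $U_1,\dots,U_m$. Every error in $D$ is a linear combination of these variables.

It remains to check the pairs between $D_0$ and $D_1$. For consecutive sets,
$$\mathrm{cov}(\epsilon_{U_{i+1}},\epsilon_{U_i})=\Gamma_{i+1,i}-\Lambda_{i+1}\big(\Gamma_{ii}-\Gamma_{i,i-1}\Lambda_i^T\big)=\Gamma_{i+1,i}-\Lambda_{i+1}\Delta_i=0.$$
For $|i-j|\ge3$, the covariance of $\epsilon_{U_i}$ and $\epsilon_{U_j}$ vanishes because $\Gamma$ is block tridiagonal. The error $\epsilon_{t'}=t'$ is uncorrelated with $\epsilon_{U_i}$ for $i<m$.

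Only the pair $t,t'$ is left. Both variables are uncorrelated with $S$ and with $\tilde U_1,\dots,\tilde U_{m-1}$. Their projections on the span of $F$ are therefore their projections on the residual of $\tilde U_m$ given these variables. That residual has covariance $\Delta_m$, so
$$\mathrm{cov}(\epsilon_t,\epsilon_{t'})=\mathrm{cov}(t,t')-\Gamma_{m+1,m}\Delta_m^{-1}\mathrm{cov}(\tilde U_m,t')=\mathrm{cov}(t,t'\mid F).$$

We have represented $\Sigma_A$ on $H_J^+$ with $\Omega_{tt'}=\mathrm{cov}(t,t'\mid F)$. By Theorem 2.1, this representation is unique. Proposition 2.2 and (3) now give
$$H_J\text{ fits }\Sigma_A\iff\pi(A,J)=0.\tag{4}$$

**Step 4: the size bound.** Let $s$ have the form (1) and satisfy (C1) at every $\Sigma_A$. There are finitely many pairs $(A,J)$. For one sufficiently large $n$, we can therefore choose for each $A$ a sample $\mathbf X_A$ on which all fitting $H_J$ outscore all non-fitting $H_J$. Choose a threshold $\theta_A$ strictly separating the two groups, one of which may be empty. By (4),
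$$\big\langle(c(\mathbf X_A),-\theta_A),\ (\phi(H_J),1)\big\rangle$$
has sign $Z_{A,J}=(-1)^{\pi(A,J)}$.

The $w^L$ columns of $Z$ are distinct characters of the group $\{0,1\}^{L\times w}$. They are orthogonal, so $\|Z\|=2^{Lw/2}$. Theorem A.1 gives $N+1\ge w^{L/2}$. The only requirement on the edge coefficients of $T_A$ was that they be nonzero, so the parameters can be chosen outside any null set.

**Step 5: DAG candidates.** Order the chosen links first, then $t$, then $t'$, and then the other hubs. Take the complete DAG on these $6L+2$ nodes, delete $t\to t'$, and attach the unchosen links as in type 1. This DAG has at most $6L+1$ parents per node. It fits $\Sigma_A$ if and only if $\mathrm{cov}(t,t'\mid F)=0$. Thus (4) holds for these graphs, and Step 4 applies. □

*Proof of Corollary 4.2.* The upper bounds are Proposition 2.3 and Theorem 3.1. For the lower bounds, take $w=\lfloor(d-2)/(3L)\rfloor-1$.

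Every class contains the DAGs with at most $k$ parents per node. The choice $L=\lfloor(k-1)/6\rfloor$ therefore gives $d^{\Omega(k)}$, which is also $d^{\Omega(pk)}$ when $p\le8$. For $p\ge9$, take $m=\lfloor p/9\rfloor$ and $q=\lfloor(k-3)/9\rfloor$, so that $L=\Omega(pk)$.

The last assertion is trivial for $d<17$. Otherwise, take $q=0$, $w=4$ and $m=\lfloor(d-2)/15\rfloor$. □

### A.4 Theorem 4.3

*Proof.* The upper bound is Proposition 2.3. For the lower bound, let $a_0$ and $\eta_i,\zeta_i$ for $1\le i\le p$ be independent standard normal variables. Let $\Sigma$ be the covariance matrix of $a_0$ and
$$a_i=a_{i-1}-\mathbb 1[i=p]\,a_0+\eta_i,\qquad b_i=4a_{i-1}+\eta_i+\zeta_i\qquad(1\le i\le p).$$

For $z\in\{0,1\}^p$, let $G_z$ have the following edges:

- all bidirected edges among $a_1,\dots,a_p$;
- $a_0\to a_i$ for $1\le i<p$, and $b_j\to a_i$ for $j<i$;
- $a_0\to b_i$ and $a_{i-1}\to b_i$ for every $i$;
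- $a_i\to b_i$ if $z_i=0$, and $b_i\to a_i$ if $z_i=1$.

Let $G_z^+$ be $G_z$ with $a_0\to a_p$ added. Both graphs are acyclic. They are arid because no directed edge lies inside a district. Also, $G_z$ has at most $\max\{p,3\}$ parents per node.

Put $(\delta_i,\epsilon_{b_i})=(\eta_i,\zeta_i)$ if $z_i=0$, and $(\delta_i,\epsilon_{b_i})=((\eta_i-\zeta_i)/2,\ \eta_i+\zeta_i)$ if $z_i=1$. These $2p$ variables and $a_0$ are mutually uncorrelated. Each $\epsilon_{b_i}$ is $b_i$ minus a linear combination of its parents. Direct substitution gives
$$a_i=(-1)^{z_i}a_{i-1}+\tfrac12z_ib_i-\mathbb 1[i=p]\,a_0+\delta_i.$$

Eliminate $a_1,\dots,a_{i-1}$ from the right-hand side. This writes $a_i$ as a combination of its parents in $G_z^+$, plus an error in the span of $\delta_1,\dots,\delta_i$. We obtain a representation of $\Sigma$ on $G_z^+$ in which the edge $a_0\to a_p$ has coefficient $(-1)^{|z|}-1$. By Theorem 2.1 and Proposition 2.2, $G_z$ fits $\Sigma$ if and only if $|z|$ is even.

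By (C1), there is a sample with $\sum_z(-1)^{|z|}s(G_z)>0$. The parents and spouses of each node depend on at most one bit, so (F1) shows that the order is at least $p$. □

### A.5 Theorem 4.4

*Proof.* Put $r=3m+1$ and take nodes $v_0,\dots,v_r,y_0,y_1$. For $b\in\{0,1\}$, let $G_b$ contain the path $v_0\to\cdots\to v_r$, and a bidirected edge on every other pair except $\{v_r,y_b\}$.

Write $\sigma_{ij}=\mathrm{cov}(v_i,v_j)$, let $\lambda_i$ be the coefficient of $v_{i-1}\to v_i$, and put $\lambda_0=0$. Consecutive errors on the path are uncorrelated exactly when
$$\lambda_i=\frac{\sigma_{i,i-1}-\lambda_{i-1}\sigma_{i,i-2}}{\sigma_{i-1,i-1}-\lambda_{i-1}\sigma_{i-1,i-2}},\tag{5}$$
provided the denominators are nonzero. Terms with a negative index are omitted.

Let $\tau_b=\mathrm{cov}(y_b,v_r)/\mathrm{cov}(y_b,v_{r-1})$, and let $\mathcal U$ be the open set on which (5), $\tau_0$ and $\tau_1$ are defined. On $\mathcal U$, the graph $G_b$ fits if and only if $\lambda_r=\tau_b$. Its parameters are then unique and continuous in $\Sigma$. The exceptional parameters of a weakly consistent score thus correspond to a relatively closed, nowhere dense subset of $M(G_b)\cap\mathcal U$.

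**A family of coupled distributions.** Give each node $v_{3j-1}$, $1\le j\le m$, two versions, numbered 0 and 1. A positive definite matrix $\Psi$ on this enlarged set has a principal submatrix $\Sigma_z$ for each choice $z\in\{0,1\}^m$ of versions. Three steps of (5), using version $c$ of $v_{3j-1}$, define a map $f_j^c:\lambda_{3j-2}\mapsto\lambda_{3j+1}$.

Call $\Psi$ a *design* if all $\Sigma_z$ lie in $\mathcal U$, $\tau_0\ne\tau_1$, and there are numbers $\mu_j^b$ such that, for all $b,c\in\{0,1\}$,
$$f_1^c(\lambda_1)=\mu_1^c,\qquad f_j^c(\mu_{j-1}^b)=\mu_j^{b\oplus c}\ \ (j\ge2),\qquad\mu_m^b=\tau_b.\tag{6}$$
In a design, $G_b$ fits $\Sigma_z$ if and only if $b\equiv|z|\pmod2$.

To construct a design $\Psi_0$, take unit variances and $\rho=1/10$. Set $\sigma_{01}=\rho$ and $\sigma_{i,i-2}=\rho$, except that version 1 of $v_{3j-1}$ has covariance $-\rho$ with $v_{3j-3}$. All other covariances among the $v_i$ and their versions are zero. Then
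$$f_1^c(\lambda_1)=-(-1)^c\frac{\rho^4}{1-\rho^2},\qquad f_j^c(\mu)=-(-1)^c\rho^3\mu\quad(j\ge2).$$
These formulas define numbers $\mu_j^1=-\mu_j^0\ne0$ satisfying the first two parts of (6). Finally, set $\mathrm{cov}(y_b,v_{r-1})=\rho$ and $\mathrm{cov}(y_b,v_r)=\rho\mu_m^b$, with the remaining covariances zero. The matrix $\Psi_0$ is positive definite by diagonal dominance.

**Avoiding the exceptional sets.** Let $\Psi$ be a design near $\Psi_0$, and fix $z$, with parity $b$. We claim that every $\Sigma'\in M(G_b)$ sufficiently close to $\Sigma_z$ is the $z$-submatrix of a design close to $\Psi$.

Insert $\Sigma'$ in $\Psi$. This fixes $\tau_0$, $\tau_1$ and the maps $f_j^{z_j}$. For $j\ge2$, these maps have nonzero derivative near $\Psi_0$. We can therefore solve their equations in (6) backward, starting from $\tau_0$ and $\tau_1$, to define all the numbers $\mu_j^0,\mu_j^1$. The equation for $f_1^{z_1}$ then holds because $G_b$ fits $\Sigma'$.

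The remaining equations concern the unused versions, one version at a time. Let $\alpha$ and $\beta$ be the covariances of the unused version of $v_{3j-1}$ with $v_{3j-2}$ and $v_{3j-3}$. Neither is an entry of $\Sigma'$. For $j\ge2$, with the other entries as in $\Psi_0$, the map of this version is
$$\mu\mapsto\frac{\rho^2(\alpha-\mu\beta)}{1-\alpha(\alpha-\mu\beta)}.$$
At $\alpha=0$, its gradient in $(\alpha,\beta)$ is $\rho^2(1+\mu^2\beta^2,-\mu)$. The gradients at $\mu=\pm\mu_{j-1}^0$ are linearly independent. For $j=1$, there is one equation, and its derivative in $\beta$ is nonzero. These rank conditions persist near $\Psi_0$, so the implicit function theorem proves the claim.

Apply the claim to each $z$ in turn, moving $\Sigma_z$ off its exceptional set. These sets are closed, so sufficiently small moves preserve the earlier choices. We obtain a design in which no $\Sigma_z$ is exceptional.

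**The width bound.** Draw $n$ observations from $N(0,\Psi)$ for this design, and let $\mathbf X_z$ retain the columns of the versions selected by $z$. By weak consistency and a union bound, for large $n$ there is a draw on which
$$s(G_0,\mathbf X_z)-s(G_1,\mathbf X_z)$$
has sign $(-1)^{|z|}$ for every $z$. Each column of $\mathbf X_z$ depends on at most one bit of $z$. By (F1), the width is at least $m$. □
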